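# Output-Sensitive Construction of Most General Acyclic Relational Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct the most general connected acyclic features that cover no negative example, in time quasi-polynomial in the size of the input and the output. For features constrained by a template and compared by depth-preserving subsumption, this holds for arbitrary examples, even if the output is measured by its number of distinct blocks. For unconstrained acyclic features of bounded arity compared by θ-subsumption, it holds whenever finitely many such features subsume all the others. The second result follows from a stronger one. Every finite disjunction of connected acyclic features of bounded arity can be identified from membership queries alone, in time quasi-polynomial in the time that any correct algorithm needs for that same disjunction. If templates are combined with θ-subsumption, no such construction exists unless 3SAT is solvable in quasi-polynomial time.

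## 1. Introduction

A learner based on propositionalization must decide which first-order conjunctions become the columns of its table. Kuželka and Železný (2009) showed that acyclic conjunctions can be selected block by block. Their algorithm RelF discards reducible and irrelevant blocks before composing them. They prove that nothing relevant is lost, but they do not bound the work in terms of what is kept. We seek such a bound for the *most general* features that cover no negative example. Such a feature makes every feature that it subsumes $E^+$-irrelevant, whichever positive examples are observed.

For itemsets the answer is classical. The most general sets are the minimal transversals of a hypergraph, which can be listed in time quasi-polynomial in the input and output (Fredman & Khachiyan, 1996). Both borders of any monotone property can then be found from membership queries (Bioch & Ibaraki, 1995; Gurvich & Khachiyan, 1999), a method known in data mining as *dualize and advance* (Gunopulos et al., 2003). Elbassioni (2022) extended this to the ideals of an explicitly given poset. Relational features fall outside this theory. Their blocks are too numerous to list, and under θ-subsumption a conjunction can imply a block that none of its conjuncts implies.

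The relational bounds we know of are not output-sensitive. For closely related fitting problems, ten Cate et al. (2023) construct most general unions of conjunctive queries in doubly exponential time, and bases of most general tree queries in triply exponential time. A *single* acyclic query can be learned efficiently from membership queries (ten Cate & Dalmau, 2022), but the known algorithm for unions also uses equivalence queries (ten Cate et al., 2013).

This work carries dualize and advance over to acyclic features. Section 2 fixes notation. Theorem 3.2 in Section 3 treats the language of RelF and arbitrary examples in time $n^{o(\log n)}$, and Proposition 3.3 shows that RelF's depth-preserving subsumption is essential there. Sections 4 to 6 develop the tools for θ-subsumption without a template, for bounded arity. They lead to our main result, Theorem 7.3 in Section 7: an unknown finite set of features and its dual can both be constructed from membership queries in time $n^{O(\log^5 n)}$, where $n$ is their joint size, and every algorithm needs time $\Omega(n)$ on that same set. Section 8 concludes.

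## 2. Features

Conjunctions and examples are both *structures*: nonempty sets of *elements* (variables or constants) with *facts* (atoms) over them. Structures are finite unless stated otherwise. Predicates have positive arity, and background knowledge has been added to the examples. We write $A\to B$ if there is a homomorphism from $A$ to $B$. Then $A$ θ-subsumes the conjunction $B$, or *covers* the example $B$. A structure is *irreducible* if all its endomorphisms are automorphisms. Logarithms are binary.

**Definition 2.1 (Feature)** *The incidence graph of a structure joins each fact to its arguments, with one edge per argument place. A* feature *is a structure with at least one fact whose incidence graph is a tree. A* basis *of a class of features is a finite set of pairwise incomparable irreducible members that together subsume the whole class.*

A basis, if it exists, is unique up to isomorphism.

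A *rooted* structure has a distinguished element. It *holds at* an element $y$ of $U$ if it maps to $U$ with the root going to $y$. The conjunction $V\wedge W$ identifies the roots of disjoint copies of $V$ and $W$. The empty conjunction $\mathbf 1$ is a single element.

**Definition 2.2 (Block)** *A* block *$b$ is a rooted feature whose root lies in exactly one fact, its* top. *Its size $|b|$ is its number of facts. In a rooted tree $H$, the part below an element $v$ is a conjunction $H_v$ of blocks, the* children *of $v$. The children of all elements are the* sub-blocks *of $H$. Deleting the children of $v$ leaves $H-v$.*

Whether a feature covers a structure, or a block holds at an element, is decidable in polynomial time by working upward from the leaves.

## 3. Templates

**Definition 3.1 (Template; Kuželka & Železný, 2009)** *A template $\tau$ is a finite set $\gamma$ of ground atoms whose arguments are marked as inputs $(+)$ or outputs $(-)$. Each atom has at most one input, and a fixed strict order on the constants puts the input of each atom before its outputs. A $\tau$-feature is a feature with a map to $\gamma$ under which every variable occurs exactly once as an output and at least once as an input. Depth is measured from its unique atom without input.* H-subsumption *is subsumption by a substitution that preserves the depth of atoms.*

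An *H-basis* is a basis with respect to H-subsumption. It always exists for a class of $\tau$-features defined by coverage, since $\tau$ bounds the depth.

We use the following result of Elbassioni (2022). Given a finite poset and a family of its subsets, the minimal ideals (down-closed sets) meeting every subset can be listed in time $n^{o(\log n)}$, where $n$ is the size of the input and output.

**Theorem 3.2** *Fix $s\ge1$ and $t\ge0$. Given $\tau$ and arbitrary examples, the H-basis of the $\tau$-features that cover at least $s$ positive and at most $t$ negative examples can be constructed in time $n^{o(\log n)}$. Here equal blocks are stored once, and $n$ is the input size plus the number of distinct blocks in the basis.*

**Proof** *Reduction to blocks.* As in RelF, give atoms without an input a dummy input. Treat each predicate with each choice of input place as a separate symbol $R(x;y_1,\dots,y_k)$, and store every fact of an example under all these symbols. A $\tau$-feature becomes a block rooted at the dummy, and H-subsumption becomes root-preserving homomorphism. In this proof all blocks are directed from inputs to outputs.

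Let $P$ be the union of the direct products of $\gamma$ with any $s$ distinct positive examples. Let $D$ be the union of the direct products of any $t+1$ distinct negative examples. The parts of each union share only their dummy, called $p_0$ and $d_0$ respectively. We want the most general blocks that hold at $p_0$, fail at $d_0$, and are *neutral*, meaning that every output has a child.

*Removing neutrality.* Add elements $\top,\bot$ to $D$ and all facts $R(\top;\top,\dots,\top)$. For every element $x$, also add all facts $R(x;\top,\dots,\bot,\dots,\top)$ with exactly one output $\bot$. Call a block *idle* if, at some output of its top, all children are idle (possibly because there are none). By induction, idle blocks hold everywhere and the other blocks fail at $\bot$.

Neutral blocks have no idle sub-blocks, so their truth values at the old elements are unchanged. Deleting the idle sub-blocks of a failing block leaves a neutral failing block. We may therefore drop the neutrality requirement.

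*The recursion.* Let $\mathrm{Min}(p,d)$ be the set of most general irreducible blocks that hold at $p$ and fail at $d$. Relative to a fact $R(p;p_1,\dots,p_k)$ of $P$, a tuple $q'$ *dominates* a tuple $q$ if, for every $j$, each block holding at both $p_j$ and $q_j$ holds at $q'_j$. This is a simulation test from the acyclic structure $P\times D$ to $D$, and takes polynomial time.

> **Algorithm 1** $\mathrm{Min}(p,d)$, with results memoized. For each fact $R(p;p_1,\dots,p_k)$ of $P$:
>
> 1. Let $Q$ be the set of tuples $q$ with $R(d;q)$ in $D$. Delete tuples dominated by another tuple, one at a time.
> 2. For $q\in Q$ let $E_q=\{(j,b): b\in \mathrm{Min}(p_j,q_j)\}$. Order $\bigcup_q E_q$ by $(j,b)\le(j,b')$ if $b$ subsumes $b'$.
> 3. For each minimal ideal $I$ meeting every $E_q$, output the block with top $R$ whose children at output $j$ are the maximal $b$ with $(j,b)\in I$.

Call a block with top $R$ a *solution* if its children at output $j$ hold at $p_j$ and, for each $q\in Q$, some child at some output $j$ fails at $q_j$. These are exactly the blocks that hold at $p$ through the given fact and fail at $d$. The members of $\bigcup_qE_q$ that subsume a child of a solution, at the same output, form an ideal meeting every $E_q$. Conversely, every such ideal gives a solution, and inclusion of ideals corresponds to subsumption. Every failing generalization of a solution is a solution. Hence the algorithm is correct.

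*Running time.* We claim that every $(j,b)\in E_q$ supplies a child of some output block. For each other $q'\in Q$, choose an index $i$ and a block that holds at $p_i$ and $q_i$ but fails at $q'_i$. These blocks and $b$ are the children of a solution. A most general solution subsuming it has a child that fails on $q$. That child must subsume $b$, so it equals $b$.

Thus every block ever constructed occurs in the final basis. There are polynomially many dualizations, each with input and output polynomial in $n$. ∎

**Example** Take the template $hasCar(-c)$, $hasLoad(+c,-l)$, $box(+l)$, $tri(+l)$. One negative car carries a box, another carries a triangle, and a positive car carries a load that is both. At the top level, the two sets $E_q$ contain the blocks "has a triangle" and "has a box". The basis consists of a car with both blocks. The more specific block "has a load that is both" is never built.

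**Proposition 3.3** *Suppose that the $\tau$-features that are most general under θ-subsumption, among those covering some positive and no negative example, can be listed up to equivalence in time quasi-polynomial in the input and the shortest output. Then 3SAT is solvable in quasi-polynomial time.*

**Proof** Take a formula with variables $i$ and non-tautological clauses $j$. The template contains
$$r(-z),\ e_i(+z,-u),\ true(+u),\ false(+u),\ r(-z_j),\ e_i(+z_j,-u_{ij}),\ r(+w).$$
If $i$ occurs in clause $j$, add whichever of $true(+u_{ij})$ and $false(+u_{ij})$ falsifies its literal. Otherwise add $e_i(-w,+u_{ij})$. The positive example has one element and all facts. The $i$-th negative example is the same without $e_i$. So a feature qualifies exactly when it uses every $e_i$.

An assignment $\alpha$ gives a qualifying feature $X_\alpha$ rooted at $z$, with one branch per variable, labelled by its value. Every qualifying feature rooted at $z$ is subsumed by some $X_\alpha$. Those rooted at $z_j$ are all equivalent to one feature $Y_j$ with one branch per variable. Branches of $Y_j$ for variables outside the clause fold back onto the root. Hence $Y_j\to X_\alpha$ exactly when $\alpha$ falsifies clause $j$.

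The formula is therefore unsatisfiable exactly when every most general feature is equivalent to some $Y_j$. Run the algorithm for the time that such an output would allow, and inspect the result. ∎

## 4. Duals

From now on there is no template, subsumption means θ-subsumption, and arities are at most a constant $a$. The argument of Section 3 no longer applies.

**Example** The block $hasLoad(C,L)\wedge hasLoad(C',L)\wedge blue(C')$, rooted at $C$, subsumes neither $hasLoad(C,L)$ nor $blue(C)$. It does subsume their conjunction, because $C'$ can fold back onto $C$.

Fix a finite set $\mathcal F$ of features. In Sections 4 to 6 and in Proposition 7.1, "block" means a sub-block of a member of $\mathcal F$ under some choice of root. There is one block per argument place in $\mathcal F$. Let $N\ge2$ bound the number of blocks and the number of predicates. The *type* of an element is the set of blocks that hold at it.

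A structure is *$\mathcal F$-free* if no member of $\mathcal F$ maps to it. A structure $D$ is a *dual* of $\mathcal F$ if the finite $\mathcal F$-free structures are exactly those that map to $D$. It has *finite duality* if it is a dual of some finite set of features. Duals exist (Nešetřil & Tardif, 2000). We need a description by types, in the manner of Erdős et al. (2017).

Write $U+_yc$ for $U$ with a fresh copy of the block $c$ attached at $y$. A structure is *simple* if no fact repeats an argument.

**Definition 4.1 (Saturation)** *A* gap *of $U$ is a pair $(y,c)$ such that the block $c$ fails at $y$. A countable, simple, $\mathcal F$-free structure $U$ is* saturated *if $U+_yc$ is not $\mathcal F$-free for any gap $(y,c)$.*

Every simple $\mathcal F$-free structure extends to a saturated one. In successive rounds, try every block at every existing element, and attach it if the result is $\mathcal F$-free.

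The elements of $K=K(\mathcal F)$ are the types that occur in saturated structures. We make $R(S_1,\dots,S_k)$ a fact of $K$ if the following holds for every block $b$ with top $R(x_1,\dots,x_k)$ and root $x_p$: if the children of $x_j$ lie in $S_j$ for all $j\ne p$, then $b\in S_p$. We write $|K|$ for the number of elements.

**Lemma 4.2** *$K$ is a dual of $\mathcal F$, and its only endomorphism is the identity.*

**Proof** Sending elements to their types maps each saturated structure to $K$. So the blocks in $S$ hold at $S$ in $K$. By induction on size, no others do. If a member of $\mathcal F$ mapped to $K$, all blocks at one of its elements would lie in one type, and it would map to a saturated structure. Hence $K$ is $\mathcal F$-free.

Let $A$ be $\mathcal F$-free. Replace each element by $a|K|$ copies, and each fact by all its copies with distinct arguments. The result is simple and maps to $A$. So it extends to a saturated structure and maps to $K$. Each element of $A$ has $a$ copies with a common image, and these images define $A\to K$.

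Let $g$ be an endomorphism and let $S$ be the type of $y$ in a saturated $U$. Then $S\subseteq g(S)$. A block $c\in g(S)\setminus S$ would give $U+_yc\to K$, which is impossible. ∎

To *complete* a simple $\mathcal F$-free rooted structure, go once through the blocks, attaching each at the root if the result stays $\mathcal F$-free. Let $S$ be the set of attached blocks. Every homomorphism from the completed structure to an $\mathcal F$-free structure sends the root to an element of type exactly $S$. In particular $S\in K$.

We use two algorithms described by Larose et al. (2007).

**(L1)** Arc consistency on $(A,B)$ runs in polynomial time. It fails exactly when some feature maps to $A$ but not to $B$, so it decides $A\to B$ when $B$ has finite duality. Otherwise it gives each element of $A$ a nonempty list of elements of $B$. For each fact of $A$, every listed value of any one argument extends to a fact of $B$ within the lists.

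**(L2)** There is a polynomial-time test that accepts only structures with finite duality, and accepts all irreducible ones.

The next lemma is theirs for $\kappa=1$, with the same proof.

**Lemma 4.3** *If $D$ has finite duality, then for every $\kappa$ there are $h$ and a* $\kappa$-tolerant *map $f:D^h\to D$. That is, $f$ applied argumentwise to $h$ tuples, of which all but at most $\kappa$ are $R$-facts, gives an $R$-fact.*

**Proof** Let $D$ be a dual of features with at most $r$ facts each, and let $h>\kappa r$. On $D^h$, declare a tuple an $R$-fact if it is one in all but at most $\kappa$ coordinates. Any $r$ such facts are preserved by a common projection. So none of the features maps to this structure, and it maps to $D$. ∎

In particular, the set of elements at which a given rooted structure holds is closed under $f$.

**Lemma 4.4** *If $B$ is $\mathcal F$-free and every $\mathcal F$-free feature maps to $B$, then $B$ has at least $|K|$ elements.*

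**Proof** Take $g:B\to K$. Arc consistency succeeds on $(K,B)$. Let $\Sigma$ consist of the pairs $(k,g(x))$ with $x$ in the list of $k$. We show that $k=k'$ for all $(k,k')\in\Sigma$, so that $g$ is onto.

Let $f$ be 1-tolerant on $K$. By Lemma 4.2, $f(k,\dots,k)=k$. Put $f_i(k,k')=f(k',\dots,k',k,\dots,k)$, with $i$ copies of $k'$. Assume inductively that $f_i(k,k')=k$ on $\Sigma$.

Fix $(k,k')\in\Sigma$ and a fact $e$ of $K$ with $k$ in place $p$. By (L1) there is a fact $e'$ that is $\Sigma$-related to $e$ in every place and has $k'$ in place $p$. Apply $f$ to $i$ copies of $e'$, one copy of $e$ with place $p$ changed to $k'$, and further copies of $e$. The result is $e$ with place $p$ changed to $f_{i+1}(k,k')$, and it is a fact.

Replacing occurrences one at a time shows that moving $k$ to $f_{i+1}(k,k')$ is an endomorphism. So $f_{i+1}(k,k')=k$. Finally $k'=f_h(k,k')=k$. ∎

## 5. Centrality

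Fix $m\ge2$, and put $\ell=\lceil a\log m\rceil+2$ and $\varepsilon=1/(2\ell^2)$.

For a block $c$ and a finite family $\mathcal H$ of rooted structures, define $c[\mathcal H]$ as follows. Start from $c$. For each $V\in\mathcal H$, add a copy of $V$ with a new root $u_V$, and add a copy of the top of $c$ with $u_V$ in place of the root. Whatever holds at the root of $c[\mathcal H]$ also holds at every $u_V$.

The next lemma is an analogue of the centerpoint theorem of convex geometry. Its point is that $\varepsilon$ does not depend on the size of $\mathcal H$.

**Lemma 5.1** *Let $D$ have finite duality and at most $m$ elements. Let $\mu$ be a distribution on elements of $D$ at which $c$ holds. If each member of $\mathcal H$ holds with $\mu$-probability at least $1-\varepsilon$, then $c[\mathcal H]\to D$.*

**Proof** Suppose not. For $\psi:c\to D$, let $X(\psi)$ be the set of values that the root can take while the rest of $\psi$ stays fixed. There are at most $m^a$ such sets. For each of them, some $V\in\mathcal H$ fails throughout it. Choose one such $V$, and call the set of all elements where it fails a *zone*. Each zone has measure at most $\varepsilon$, and each $X(\psi)$ lies in a zone. Order the zones.

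Draw $d_1,\dots,d_q$ independently from $\mu$, where $q=\ell^2$. With positive probability both of the following hold.

(i) Every zone contains $d_i$ for fewer than $\ell$ indices $i$.

(ii) There are no $x\in D$ and distinct $i_1,\dots,i_\ell$ such that each $d_{i_j}$ lies in the first zone that contains $x$ and avoids $d_{i_1},\dots,d_{i_{j-1}}$.

Indeed, a fixed zone violates (i), and a fixed $x$ violates (ii), with probability at most $(q\varepsilon)^\ell=2^{-\ell}$, and $(m^a+m)2^{-\ell}<1$. Fix such a sample, and homomorphisms $\psi_i:c\to D$ sending the root to $d_i$.

Let $f:D^h\to D$ be $q^2$-tolerant. Let $\Delta$ be the simplex of distributions on $\{1,\dots,q\}$. Call $\lambda\in\Delta$ a *grid point* if all $h\lambda_i$ are integers. For a grid point, apply $f$ to the sequence that lists $\psi_1,\dots,\psi_q$ in order, with multiplicities $h\lambda_i$. This gives a homomorphism $\psi_\lambda$. Let $x_\lambda$ be its value at the root.

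Complements of zones are closed under $f$. So every zone containing $x_\lambda$ contains some $d_i$ with $\lambda_i>0$. Choosing such indices greedily and using (ii), we get a nonempty set of fewer than $\ell$ indices in the support of $\lambda$ whose points meet all zones containing $x_\lambda$. Let $u_\lambda$ be the uniform distribution on this set.

For $\nu\in\Delta$, let $g(\nu)$ be the average of the $u_\lambda$ with weights $\max(0,\,1/h-\|\nu-\lambda\|_\infty)$. Rounding $\nu$ shows that some weight is positive. A grid point of positive weight has its support inside that of $\nu$. So $g$ is continuous and maps every face into itself.

The closed sets $C_i=\{\nu: g(\nu)_i\ge1/q\}$, $i\in I$, therefore cover the face spanned by $I$, for every $I$. By the lemma of Knaster et al. (1929), all the $C_i$ have a common point $\nu$. There $g(\nu)$ is uniform.

Two grid points $\lambda,\lambda'$ of positive weight at $\nu$ differ by at most $1/h$ in each coordinate. Their sequences differ in at most $q^2$ positions, so tolerance gives $x_{\lambda'}\in X(\psi_\lambda)$. Hence a single zone $Z$ contains all these $x_\lambda$. Each corresponding $u_\lambda$ gives mass more than $1/\ell$ to $\{i:d_i\in Z\}$, and so does $g(\nu)$. By (i), the uniform distribution gives this set mass less than $\ell/q=1/\ell$, a contradiction. ∎

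## 6. Witnesses

To force a block into a type, we attach it. To force it out, we need a witness.

**Definition 6.1 (Witness)** *A* witness *for a gap $(y,c)$ of a saturated $U$ is a rooted structure $W$ that holds at $y$ and for which $W\wedge c$ is not $\mathcal F$-free.*

We now construct, without knowing $U$, a quasi-polynomial family of witnesses.

A *limb* is obtained from a member of $\mathcal F$ by choosing a root and keeping one, all, or all but one of its children. Let $v$ be an element of a limb $H$ that is the root or shares no fact with it. The *pattern* $L(H,v)$ consists of the children of $v$ and one further rooted structure, namely $H-v$ with $v$ identified with the root.

There are at most $3N^2$ patterns, and their members are simple. Let $\Omega$ be their union. We identify a subset of $\Omega$ with its conjunction. Note that $H$ holds at the root of $L(H,v)$.

For a block $c$ and a nonempty family $\mathcal R$ of subsets of $\Omega$, call a set *frequent* if it is contained in at least $(1-\varepsilon)|\mathcal R|$ members of $\mathcal R$. Starting from $O=\mathcal H=\emptyset$, repeat the following two steps until $O$ stops growing:

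- add to $\mathcal H$ every frequent set $L\setminus O$, where $L$ is a pattern;
- let $O$ be the set of blocks that hold at the root of $c[\mathcal H]$.

Call the results $O(\mathcal R)$ and $\mathcal H(\mathcal R)$.

> **Algorithm 2** $\mathrm{Transfer}(W,c)$. Call $S\subseteq\Omega$ *admissible* if $W\wedge c\wedge S$ is $\mathcal F$-free. Start with an empty list $\mathcal L$.
>
> 1. Build a search tree with root $\emptyset$. At a node $S$, let $\mathcal R=\{T\in\mathcal L:S\subseteq T\}$. If $\mathcal R$ is empty, $S$ is *final*. Otherwise $S$ has a successor $S\cup(L\setminus O(\mathcal R))$ for each pattern $L$ such that $L\setminus O(\mathcal R)$ is not frequent.
> 2. If some final node is admissible, extend it to a maximal admissible set $T$, add $T$ to $\mathcal L$, and *record* $W\wedge c\wedge T$. If now $|\mathcal L|>m$, *give up*. Otherwise return to step 1.
> 3. Return $W\wedge S$ for all final nodes $S$.

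Each step down the tree shrinks $\mathcal R$ by a factor of at most $1-\varepsilon$. So the depth is $O(\log^3m)$, and a call takes time $N^{O(\log^3m)}$ times a polynomial in the size of $W$.

Let $\mathcal W_0=\{\mathbf 1\}$. Obtain $\mathcal W_{i+1}$ from $\mathcal W_i$ by adding the results of $\mathrm{Transfer}(W',c)$ for all blocks $c$ and all $W'$ of two kinds:

- a member $W$ of $\mathcal W_i$;
- a structure $W\wedge(b-v)$ re-rooted at $v$, where $W\in\mathcal W_i$ and $v$ is a non-root element of a block $b$.

Let $\mathcal W$ consist of $\mathcal W_{2\lfloor\log N\rfloor+2}$ and all blocks. Its members are simple and of polynomial size. It is computed in time $N^{O(\log N\log^3m)}$.

We analyse the computation under the following assumption.

**(∗)** *Some $\mathcal F$-free structure $D$ with finite duality and at most $m$ elements receives a homomorphism from every recorded structure.*

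For $T\in\mathcal L$, let $d_T$ be the image in $D$ of the root of $W\wedge c\wedge T$. If $d_T=d_{T'}$, then $T\cup T'$ is admissible, so $T=T'$. Hence under (∗) no call gives up.

Let $(y,c)$ be a gap of a saturated $U$. Let $\varphi$ map a limb $H$ to $U+_yc$, with the root going into $U$.

- A *pass* is a sub-block whose root goes to $y$ and whose top goes to the top of $c$.
- An *exit* is a non-root element that goes to $y$ and whose parent fact goes to the top of $c$.
- The map is *tame* if, whenever $u$ is the root or an exit, the outermost passes in $H_u$ have a common root.

Facts that lie in no pass are mapped into $U$.

**Lemma 6.2** *Assume (∗). Let $W$ hold at $y$, and let $W\wedge H$ not be $\mathcal F$-free. Let $\varphi:H\to U+_yc$ be tame and send the root to $y$, with all outermost passes being children of the root. Then $\mathrm{Transfer}(W,c)$ returns a witness for $(y,c)$.*

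**Proof** Consider the last search tree. We show that every non-final node that holds at $y$ has a successor that holds at $y$. This leads to a final node that holds at $y$, and final nodes are not admissible.

Let $\mathcal R$, $O$ and $\mathcal H$ belong to a node without such a successor. Then every set $L\setminus O$ that holds at $y$ is frequent, and so lies in $\mathcal H$.

We claim that every pass $b$ lies in $O$, by induction on $|b|$. Down to its first exits, $b$ is mapped into $c$. Let $u$ be one of these exits. Let $v$ be the common root of the outermost passes in $H_u$, or $v=u$ if there are none.

The part $H_u-v$ is mapped into $U$, with both $u$ and $v$ going to $y$. Since $U$ is simple, the pattern $L=L(H_u,v)$ is defined. Each child of $v$ is either mapped into $U$ or is a smaller pass, which lies in $O$. So $V=L\setminus O$ holds at $y$ and belongs to $\mathcal H$.

Both $V$ and all blocks of $O$ hold at $u_V$ in $c[\mathcal H]$. Hence $H_u$ holds there. Redirecting each first exit $u$ to its $u_V$ maps $b$ to $c[\mathcal H]$, root to root. This proves the claim.

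Applied at the root of $H$, the same argument gives $V\in\mathcal H$ such that $H$ holds at $u_V$. So $W\wedge H\to c[\mathcal H']$, where $\mathcal H'=\{W\wedge V:V\in\mathcal H\}$.

Let $\mu$ be the distribution of $d_T$ for $T$ uniform in $\mathcal R$. All members of $\mathcal H$ are frequent, so Lemma 5.1 gives $c[\mathcal H']\to D$. Then $W\wedge H\to D$, although $D$ is $\mathcal F$-free. This is a contradiction. ∎

**Theorem 6.3** *Under (∗), $\mathcal W$ contains a witness for every gap of every saturated structure.*

**Proof** Fix a saturated $U$. We first derive a rule for moving witnesses.

(†) *Let $(z,b)$ and $(y,c)$ be gaps, and let a tame map $b\to U+_yc$ send the root to $z$. If $(z,b)$ has a witness $W\in\mathcal W_i$, then $(y,c)$ has one in $\mathcal W_{i+1}$.*

There is a pass, since $b$ fails at $z$ in $U$. Let $v$ be the common root of the outermost passes. If $v$ is the root of $b$, apply Lemma 6.2 to $W$ and $b$. Otherwise apply it to $W\wedge(b-v)$ re-rooted at $v$, and to the limb $b_v$. This proves (†).

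Say that a gap $(z,b)$ is *below* $(y,c)$ if $b$ holds at $z$ in $U+_yc$. Then $U+_zb$ maps to $U+_yc$ fixing $U$, so the relation is transitive. The *rank* of $(y,c)$ is the least size of a block that fails at $y$ in $U$ but maps to $U+_yc$ with its root going to $y$ and its top to the top of $c$. Ranks lie between $1$ and $N$.

Below, each homomorphism is chosen *economically*: subject to the stated requirements, it sends as few facts as possible outside $U$. A sub-block that holds in $U$ at the image of its root is then mapped into $U$. In particular, every pass has size at least the rank of the gap in question.

We show by induction on $j$ that gaps of rank greater than $N/2^j$ have witnesses in $\mathcal W_{2j}$. For $j=0$ there are no such gaps, and $j=\lfloor\log N\rfloor+1$ gives the theorem.

Let $(y,c)$ have rank $\rho>N/2^{j+1}$. Among the gaps $(z,b)$ below it with $|b|<2\rho$, choose one of maximum rank. Such gaps exist by the definition of $\rho$. Map $b$ economically to $U+_yc$ with the root going to $z$. Two disjoint passes would contain at least $2\rho$ facts. So the passes are nested and the map is tame. By (†), it suffices to find a witness for $(z,b)$ in $\mathcal W_{2j+1}$.

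Call a gap $(z',b')$ *indirect* if $b'$ maps to $U+_zb$ with its root going to $z'$ and its top going to a fact of $U$.

*Case 1: there is no indirect gap.* By saturation, some $F\in\mathcal F$ maps to $U+_zb$. If no element goes to $z$, then $F\to b$, and $\mathbf 1$ is a witness. Otherwise root $F$ at an element that goes to $z$, and map it economically. Every sub-block whose top goes into $U$ is then mapped entirely into $U$. So each child of the root or of an exit is a pass or is mapped into $U$. Lemma 6.2, with $W=\mathbf 1$ and $H=F$, gives a witness in $\mathcal W_1$.

*Case 2: there is an indirect gap.* Choose one, $(z',b')$, with $|b'|$ least, and map $b'$ economically. By minimality, every proper sub-block whose top goes into $U$ is mapped entirely into $U$. So the outermost passes below an exit are children of that exit. The outermost passes of $b'$ are children of those elements of its top that go to $z$. There is only one such element, because $U$ is simple. Thus the map is tame, and by (†) it suffices to find a witness for $(z',b')$ in $\mathcal W_{2j}$.

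Let the block $b''$ attain the rank of $(z',b')$. Then $(z',b'')$ is a gap below $(y,c)$. A block attaining the rank of $(z',b'')$ maps, by composition, to $U+_zb$ with its root going to $z'$ and its top going into $U$. It fails at $z'$ in $U$, so under an economical map it properly contains a pass. Hence the rank of $(z',b'')$ exceeds that of $(z,b)$.

By the choice of $(z,b)$, this forces $|b''|\ge2\rho$. So $(z',b')$ has rank at least $2\rho>N/2^j$, and the induction hypothesis applies. ∎

## 7. Algorithm

We first show how to dualize. The computation sees only $\mathcal F$ and $m$, and it produces one test example that serves for all possible targets.

**Proposition 7.1** *Given $\mathcal F$ and $m$, in time $N^{O(\log N\log^4m)}$ one can compute an $\mathcal F$-free structure $A$, and either give up or return a substructure $C$ of $K$ that has at most $m$ elements and is contained in $A$. If $A$ maps to some $\mathcal F$-free structure with finite duality and at most $m$ elements, then the computation returns $C=K$.*

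**Proof** For a set $S$ of blocks, call $W$ *$S$-bounded* if $W\wedge S$ is $\mathcal F$-free and its root has type $S$. Compute $\mathcal W$, and continue as follows.

(a) Complete every $\mathcal F$-free conjunction of at most $\log m+1$ members of $\mathcal W$. Let $\mathcal T$ be the set of types obtained.

(b) Consider each set of at most $\log m$ conditions, of the form "contains $b$" or "omits $b$", that some member of $\mathcal T$ satisfies. Let $S$ consist of the blocks that lie in more than half of the satisfying members. Conjoin $S$ with all $S$-bounded members of $\mathcal W$, and complete the result if it is $\mathcal F$-free.

Record every completed structure, and give up if more than $m$ types appear. Otherwise let $C$ be the substructure of $K$ induced by the types found, and record it too. Whether or not the computation gives up, $A$ is the disjoint union of everything recorded. The time bound follows from the bound for $\mathcal W$.

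The hypothesis on $A$ is (∗). Completed structures of different types send their roots to different elements of $D$, so the computation does not give up. It remains to show that the type $S_y$ of any element $y$ of a saturated structure is found.

Take at most $\log m+1$ conditions true of $S_y$. Conjoin the required blocks with witnesses for the omitted ones, which Theorem 6.3 provides. The conjunction holds at $y$, so (a) yields a type that satisfies the conditions.

Now apply the halving argument (Littlestone, 1988). Start with no conditions. While the majority set $S$ differs from $S_y$, add a condition that is true of $S_y$ and false of $S$. This at least halves the number of satisfying members of $\mathcal T$. After $\lfloor\log m\rfloor+1$ steps none would remain, contrary to the previous paragraph. So (b) considers $S=S_y$.

Let $V$ be the conjunction formed for this $S$. We claim that every block holding at its root lies in $S$, by induction on size. The outermost proper sub-blocks whose roots go to the root of $V$ lie in $S$, and can be remapped into the conjunct $S$. The rest of the block is mapped into a single conjunct. So the block holds at the root of $W\wedge S$ for one $S$-bounded $W$ (possibly $\mathbf 1$), and it lies in $S$.

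A member of $\mathcal F$ mapped to $V$ either avoids the root and lies in one conjunct, or meets the root and therefore maps to the conjunction $S$. Both are impossible. So $V$ is $\mathcal F$-free. Every witness for a gap at $y$ is $S$-bounded, so the completion of $V$ has type $S_y$. ∎

Next we show how to advance. Let $\mathcal G$ be an unknown finite set of pairwise incomparable irreducible features. A *membership query* asks whether a given structure, which may be cyclic, is $\mathcal G$-free. The next lemma adapts the single-query learner of ten Cate and Dalmau (2022), and uses a construction of Nešetřil and Tardif (2000).

**Lemma 7.2** *Given a structure $A$ that is not $\mathcal G$-free, membership queries find a member of $\mathcal G$ that maps to $A$, in time polynomial in the sizes of $A$ and $\mathcal G$.*

**Proof** To *trim* a structure, delete facts as long as it remains covered by a member of $\mathcal G$, and then delete isolated elements. Trim $A$ to obtain $B$. Any homomorphism $\varphi:G\to B$ with $G\in\mathcal G$ is onto the facts and the elements. So $B$ is connected and no larger than $G$.

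Suppose that $B'$ is not $\mathcal G$-free and that $\pi:B'\to B$ has no *section*, that is, no homomorphism $\sigma$ with $\pi\sigma=\mathrm{id}$. After trimming $B'$, the map $\pi$ is still onto and is not an isomorphism. So the trimmed $B'$ has more elements than $B$. We replace $B$ by it. By the size bound, this happens only polynomially often. It remains to find $B'$.

*Suppose the incidence graph of $B$ has a cycle.* Take two copies of $B$ and cross the two copies of one edge of the cycle. This double cover has no section. The tree $G$ lifts to it, so it serves as $B'$.

*Suppose $B$ is a tree.* Let the elements of $B'$ be the pairs $(x,e)$, where $x$ is an argument of the fact $e$. For each fact $e=R(x_1,\dots,x_k)$, include all facts $R((x_1,e_1),\dots,(x_k,e_k))$ in which some $e_j\ne e$. A section would give an infinite walk without backtracking in the incidence tree of $B$, so there is none.

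We claim that $G\to B'$ unless $\varphi$ has a section. Root $B$ anywhere. Label an element $w$ of $G$ with the top of a child of $\varphi(w)$ that has no section at $w$. If there is no such child, then $\varphi(w)$ is not the root, and we label $w$ with the parent fact of $\varphi(w)$.

Consider a fact of $G$ over $e$. If all its arguments over the lower elements of $e$ are labelled $e$, then the sub-block with top $e$ has a section at the remaining argument. That argument is therefore not labelled $e$. So the labels define $G\to B'$.

Hence, if $B'$ is $\mathcal G$-free, then $B$ is a retract of the irreducible $G$, and $B\cong G$. Otherwise we continue with $B'$. ∎

> **Algorithm 3** Start with $\mathcal F=\emptyset$ and $m=2$, and repeat:
>
> 1. Run Proposition 7.1 on $\mathcal F$ and $m$, and query $A$.
> 2. If $A$ is not $\mathcal G$-free, add to $\mathcal F$ the feature given by Lemma 7.2.
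> 3. Otherwise, if $C$ was returned, passes (L2), and $A\to C$ by (L1), output $\mathcal F$ and $C$ and stop.
> 4. Otherwise double $m$.

**Theorem 7.3** *Let $\mathcal G$ be a finite set of pairwise incomparable irreducible features over known predicates of arity at most a constant $a$. Let $n$ be the number of predicates plus the number of facts in $\mathcal G$ plus $|K(\mathcal G)|$.*

*(i) Using only membership queries, and given no bound on $n$, Algorithm 3 outputs $\mathcal G$ and its irreducible dual $K(\mathcal G)$ in time $n^{O(\log^5n)}$.*

*(ii) Every deterministic algorithm that identifies all such sets from membership queries must, on the target $\mathcal G$, query structures with at least $|K(\mathcal G)|-1$ elements in total. So, counting its input and the written-out features, it takes time $\Omega(n)$.*

**Proof** (i) We always have $\mathcal F\subseteq\mathcal G$. A feature added in step 2 is new, because $A$ is $\mathcal F$-free.

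If the algorithm stops, Proposition 7.1 applies with $C$ as the structure receiving $A$. So $C=K(\mathcal F)$. Since $C$ is contained in $A$, no $G\in\mathcal G$ maps to $C$. Hence each $G$ is subsumed by a member of $\mathcal F$, and incomparability gives $\mathcal F=\mathcal G$.

Suppose $m\ge|K(\mathcal G)|$ and $A$ is $\mathcal G$-free. Then $A\to K(\mathcal G)$, and $K(\mathcal G)$ is $\mathcal F$-free and has finite duality. Proposition 7.1 gives $C=K(\mathcal F)$, and both tests in step 3 succeed by Lemma 4.2. Thus $m$ never exceeds $2n$. There are $O(n)$ rounds, each with $N=O(n)$, and the time bound follows.

(ii) Let $B$ be the disjoint union of the $\mathcal G$-free queries and one extra element. If some $\mathcal G$-free feature did not map to $B$, adding it to $\mathcal G$ and passing to the basis would change the target but none of the answers. So every $\mathcal G$-free feature maps to $B$, and Lemma 4.4 applies. ∎

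When examples are given, the dual drops out of the bound.

**Corollary 7.4** *Let the arity be bounded, and let $E^-$ be a nonempty set of examples such that the features covering no member of $E^-$ have a basis $\mathcal G$. Then $\mathcal G$ can be constructed in time $n^{O(\log^5n)}$, where $n$ is the size of the input plus the size of $\mathcal G$.*

**Proof** Let $B$ be the disjoint union of $E^-$. Features are connected, so a feature maps to $B$ exactly when it is $\mathcal G$-free. Hence a structure $A$ is $\mathcal G$-free exactly when arc consistency succeeds on $(A,B)$, and this answers the queries. By Lemma 4.4, $|K(\mathcal G)|$ is at most the number of elements of $B$. ∎

## 8. Conclusions

The most general acyclic features that reject the negative examples can be constructed at a cost governed by the result. With a template and H-subsumption this holds for all data, and the algorithm builds only blocks that occur in its output. Without a template it holds for bounded arity whenever a basis exists. In that setting membership queries can replace the data, at a cost quasi-polynomially close to optimal for each target.

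Both settings contain hypergraph dualization, so polynomial bounds would settle that open problem. The exponent in Theorem 7.3 is probably not optimal, and we make no claim that Algorithm 3 is practical. We do not know whether similar results hold for cyclic features of bounded treewidth.

## References

Bioch, J. C., & Ibaraki, T. (1995). Complexity of identification and dualization of positive Boolean functions. *Information and Computation*, *123*, 50–63.

ten Cate, B., & Dalmau, V. (2022). Conjunctive queries: Unique characterizations and exact learnability. *ACM Transactions on Database Systems*, *47*(4).

ten Cate, B., Dalmau, V., Funk, M., & Lutz, C. (2023). Extremal fitting problems for conjunctive queries. *Symposium on Principles of Database Systems (PODS '23)*. ACM.

ten Cate, B., Dalmau, V., & Kolaitis, P. G. (2013). Learning schema mappings. *ACM Transactions on Database Systems*, *38*(4).

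Elbassioni, K. (2022). On dualization over distributive lattices. *Discrete Mathematics and Theoretical Computer Science*, *24*(2). arXiv:2006.15337.

Erdős, P. L., Pálvölgyi, D., Tardif, C., & Tardos, G. (2017). Regular families of forests, antichains and duality pairs of relational structures. *Combinatorica*, *37*. arXiv:1207.4402.

Fredman, M. L., & Khachiyan, L. (1996). On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms*, *21*, 618–628.

Gunopulos, D., Khardon, R., Mannila, H., Saluja, S., Toivonen, H., & Sharma, R. S. (2003). Discovering all most specific sentences. *ACM Transactions on Database Systems*, *28*, 140–174.

Gurvich, V., & Khachiyan, L. (1999). On generating the irredundant conjunctive and disjunctive normal forms of monotone Boolean functions. *Discrete Applied Mathematics*, *96–97*, 363–373.

Knaster, B., Kuratowski, C., & Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fundamenta Mathematicae*, *14*, 132–137.

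Kuželka, O., & Železný, F. (2009). Block-wise construction of acyclic relational features with monotone irreducibility and relevancy properties. *International Conference on Machine Learning (ICML '09)*.

Larose, B., Loten, C., & Tardif, C. (2007). A characterisation of first-order constraint satisfaction problems. *Logical Methods in Computer Science*, *3*(4). arXiv:0707.2562.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, *2*, 285–318.

Nešetřil, J., & Tardif, C. (2000). Duality theorems for finite structures (characterising gaps and good characterisations). *Journal of Combinatorial Theory, Series B*, *80*, 80–97.
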